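\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\gsdp}{\gamma_{\mathrm{SDP}}}
\DeclareMathOperator{\CNN}{CNN}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\blkdiag}{blkdiag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\In}{In}
\DeclareMathOperator{\Out}{Out}

\title{Undecidability of Lipschitz certification\\ for 1D convolutional neural networks}
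\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we show that no algorithm decides whether a 1D convolutional neural network (CNN) with rational weights is $1$-Lipschitz for all input lengths. This holds for a fixed architecture with one hidden layer and kernels of size at most two. It holds for every non-affine Lipschitz activation function with rational extreme slopes, including ReLU, $\tanh$ and sigmoid. Consequently, every sound certification method misses some true Lipschitz bound, whichever multipliers or storage functions it uses. For ReLU networks, we further prove that it is undecidable whether the dissipativity-based semidefinite bound is tight, and that the Lipschitz constant can be transcendental. We also determine the cost of a relative error $\varepsilon$. Time $2^{O(\varepsilon^{-1/2})}$ suffices for a fixed architecture, the exponent $1/2$ is optimal under the exponential time hypothesis, and the problem is NEXP-complete if $\varepsilon$ is given in binary.
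\end{abstract}

\section{Introduction}\label{sec:intro}
The Lipschitz constant of a neural network limits how far its output moves when its input is perturbed. Upper bounds on it are used to certify robustness \citep{szegedy} and to apply small-gain arguments. \citet{fazlyab} obtain such bounds from a semidefinite program (SDP) whose size grows with the input dimension. For 1D convolutional neural networks (CNNs), which accept signals of any length, \citet{pauli23} removed this dependence. They realize each convolution in state space and search for a quadratic storage function, so that finitely many linear matrix inequalities (LMIs) give one bound for all input lengths. This idea has since been carried over to general architectures \citep{pauli24} and to networks that are Lipschitz by design \citep{lipkernel,lipssm}.

These bounds are conservative, and it is natural to ask whether they have to be. Without activation functions, the bounded real lemma is an exact test for all lengths. With ReLU activations and a fixed length, the Lipschitz constant can be computed exactly \citep{jordan}. One might therefore hope that richer multipliers or storage functions give an exact test for CNNs, even if an expensive one. We prove that no such test exists.

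Previous lower bounds concern a fixed input dimension, where the problem is NP-hard \citep{virmaux} and W[1]-hard \citep{froese,dewasurendra}, but decidable. The classical undecidability results for dynamical systems and neural networks rely on feedback \citep{siegelmann,blondel00,blondel01}, and those for graph neural networks on aggregation over unboundedly many nodes \citep{saelzer}. The networks in our main theorem have neither, as each output sample depends on just two input samples. Closest in spirit are the undecidability of discounted planning \citep{madani}, where exponentially small terms decide a threshold, the encoding of computations in null spaces of operators \citep{grabowski}, and the complexity of translation-invariant Hamiltonians \citep{gottesman}. To our knowledge, no undecidability result was known for the gain of a feedforward system with finite memory.

Our main contribution is Theorem~\ref{thm:main}, which shows that exact certification is undecidable with a single hidden layer. We state the problem in Section~\ref{sec:problem} and prove this theorem in Section~\ref{sec:undecidable}. In Section~\ref{sec:accuracy}, we turn to ReLU networks and study the tightness of the SDP, the cost of approximation, and the arithmetic nature of the Lipschitz constant. Section~\ref{sec:conclusion} concludes the paper.

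\textbf{Notation}: We write $\|\cdot\|$ for the Euclidean norm of vectors and signals and for the induced matrix norm. Inequalities between vectors are entrywise, and $\mathbf{1}$ is the vector of ones. For two instances $\nu_a$, $\nu_b$ of a quantity, $\Delta\nu=\nu_a-\nu_b$. Matrices and linear or quadratic forms are called rational if their coefficients are.

\section{Problem statement}\label{sec:problem}
We consider fully convolutional networks with input $u=w^0$, output $y=w^l$ and layers
\begin{equation}\label{eq:cnn}
 w^i_k=\phi\Big(b_i+\sum_{j=0}^{\ell_i-1}K^i_jw^{i-1}_{k-j}\Big)\in\bbR^{c_i},\qquad k=0,\dots,N-1,\quad i=1,\dots,l .
\end{equation}
All signals are zero at negative times. The activation function $\phi$ acts entrywise and is omitted in the last layer. The \emph{architecture} consists of the channel sizes $(c_0,\dots,c_l)$ and the kernel sizes $(\ell_1,\dots,\ell_l)$. The kernels and biases, collected in $\theta$, are rational throughout.

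Let $\gamma_N$ be the Lipschitz constant of $\CNN_\theta:u\mapsto y$ on inputs of length $N$. By causality, $\gamma_N$ is nondecreasing in $N$. The best bound that is valid for all lengths is
\[
 \gamma_\infty=\sup_{N}\gamma_N .
\]
It is finite whenever $\phi$ is Lipschitz. Since the last layer can be rescaled, it suffices to compare $\gamma_\infty$ with one.

\begin{problem}\label{prob}
For a given parameter $\theta$, decide whether $\gamma_\infty\le1$, i.\,e., whether
\[
 \|\CNN_\theta(u_a)-\CNN_\theta(u_b)\|\le\|u_a-u_b\|\qquad\forall N,\ \forall u_a,u_b\in\bbR^{c_0\times N}.
\]
\end{problem}

We need the SDP of \citet{pauli23} only for ReLU networks with kernel sizes $(2,1)$, where the state is the previous input sample. In this case, its value $\gsdp\ge\gamma_\infty$ is the infimum of all $\gamma>0$ for which there are $P\succ0$ and a diagonal $\Lambda\succ0$ with
\begin{equation}\label{eq:sdp}
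 u^\top Pu-x^\top Px+\|K^2_0w\|^2+2w^\top\Lambda(K^1_1x+K^1_0u-w)\le\gamma^2\|u\|^2\qquad\forall x,u,w .
\end{equation}

\section{Undecidability of Lipschitz bounds for 1D CNNs}\label{sec:undecidable}
The \emph{extreme slopes} of $\phi$ are the infimum and the supremum of its difference quotients. They are rational for ReLU, $\tanh$, sigmoid, softplus, the absolute value, and leaky ReLU with a rational parameter.

\begin{theorem}\label{thm:main}
Let $\phi$ be Lipschitz and not affine, with rational extreme slopes. Then Problem~\ref{prob} is undecidable, even for the networks
\begin{equation}\label{eq:shallow}
 w_k=\phi(Wu_k),\qquad y_k=K_0w_k+K_1w_{k-1},
\end{equation}
with channel sizes $(2312,578,25)$ and a matrix $W$ of full row rank.
\end{theorem}

We made no attempt to minimize the channel sizes. By a \emph{sound certification method}, we mean any algorithm that accepts $\theta$ only if $\gamma_\infty\le1$. It need not terminate otherwise, so it may search through an infinite hierarchy of relaxations.

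\begin{corollary}\label{cor:incomplete}
The following statements hold for the networks of Theorem~\ref{thm:main}.
\begin{enumerate}[label=(\roman*)]
\item Every sound certification method fails to accept some network with $\gamma_\infty\le1$.
\item There is no computable length $N(\theta)$ such that $\gamma_{N(\theta)}\le1$ implies $\gamma_\infty\le1$.
\item For ReLU, some network with $\gamma_\infty\le1$ has no semialgebraic incremental storage function. That is, no semialgebraic $V\ge0$ with $V(0,0)=0$ satisfies, along all pairs of trajectories,
\[
 V(w_{a,k},w_{b,k})-V(w_{a,k-1},w_{b,k-1})\le\|\Delta u_k\|^2-\|\Delta y_k\|^2 .
\]
\end{enumerate}
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:dual} below, $\gamma_N$ is the largest norm among finitely many computable rational matrices. Hence $\gamma_N>1$ is decidable for each $N$, and Theorem~\ref{thm:main} gives (ii). A method contradicting (i), run in parallel with a search for $N$ with $\gamma_N>1$, would decide Problem~\ref{prob}.

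For (iii), note that the reachable states form the nonnegative orthant. The existence of a semialgebraic $V$ with a description of given size and arbitrary real coefficients is thus a first-order sentence over $\bbR$, which is decidable \citep{tarski}. Trying all sizes is a sound certification method, and (i) applies.
\end{proof}

Statement (iii) covers piecewise polynomial storage functions of any degree with finitely many semialgebraic pieces. The proof of Theorem~\ref{thm:main} has three steps. In Section~\ref{sec:dual}, we express $\gamma_\infty\le1$ as the nonnegativity of an energy with nearest-neighbor interactions. In Section~\ref{sec:gadget}, we show that two neurons can penalize the event that two numbers are both nonzero. In Section~\ref{sec:reduction}, these penalties force signals of low energy to multiply matrices chosen from a given list.

\subsection{The Lipschitz bound as an energy inequality}\label{sec:dual}
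We may multiply $\phi$ by a nonzero rational number and compensate in $K_0$ and $K_1$. We therefore assume that the extreme slopes are $\alpha\in[-1,1)$ and $1$. Let $\calD$ denote the diagonal matrices of appropriate size with diagonal entries in $\{\alpha,1\}$.

\begin{lemma}\label{lem:dual}
For a network \eqref{eq:shallow} with $W$ of full row rank, $\gamma_N$ is the largest norm among the maps
\begin{equation}\label{eq:J}
 (J\delta)_k=K_0D_kW\delta_k+K_1D_{k-1}W\delta_{k-1},\qquad k=0,\dots,N-1,
\end{equation}
with $D_k\in\calD$ and $\delta_{-1}=0$. Moreover, $\gamma_\infty\le1$ if and only if $\sum_{k\in\bbZ}s(x_k,x_{k+1})\ge0$ for every finitely supported $x:\bbZ\to\bbR^{c_2}$, where
\begin{equation}\label{eq:s}
 s(x,x')=\tfrac12\big(\|x\|^2+\|x'\|^2\big)-\max_{D\in\calD}\big\|W^\top D(K_0^\top x+K_1^\top x')\big\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Every increment satisfies $\Delta y=J\Delta u$ for some diagonal matrices $D_k$ with entries in $[\alpha,1]$. As $\|J\|$ is convex in these entries, $\gamma_N$ is at most the stated maximum. Conversely, difference quotients of $\phi$ are averages of $\phi'$. Hence $\phi$ has points of differentiability with derivative arbitrarily close to $\alpha$, and likewise for $1$. Since $W$ is onto, all preactivations can be placed at such points independently. Every map \eqref{eq:J} is therefore a limit of Jacobians of the network, which proves the first claim.

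For $x$ supported in $\{0,\dots,N-1\}$, we have
\[
 \|J^\top x\|^2=\sum_{k=0}^{N-1}\big\|W^\top D_k(K_0^\top x_k+K_1^\top x_{k+1})\big\|^2 .
\]
Thus $\|x\|^2-\max_J\|J^\top x\|^2\ge\sum_ks(x_k,x_{k+1})$, with equality if $x_0=0$. Every finitely supported $x$ can be shifted into $\{1,\dots,N-1\}$ for some $N$, and the second claim follows.
\end{proof}

\subsection{Complementarity penalties from pairs of neurons}\label{sec:gadget}
A single neuron contributes a fixed square to the maximum in \eqref{eq:s}. Two neurons with correlated input weights contribute a choice between different quadratic forms.

\begin{lemma}\label{lem:gadget}
There are rational $2\times2$ matrices $G\succ0$ and $E$ and a rational quadratic form $h$ on $\bbR^2$ such that
\[
 m(z)=h(z)-\max_{D\in\calD}(DEz)^\top G(DEz)
\]
satisfies $m(z)\ge17\min\{z_1^2,z_2^2\}$ for all $z$, and $m(z)=0$ whenever $z_1z_2=0$.
\end{lemma}
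\begin{proof}
Any positive constant in place of $17$ suffices, since $G$ and $h$ can be scaled together. We write $Ez=(p,q)$ and let $G$ have unit diagonal and off-diagonal entry $\rho$. For $D=\diag(d_1,d_2)$, the form under the maximum is
\[
 g_{d_1,d_2}=d_1^2p^2+2\rho d_1d_2pq+d_2^2q^2 .
\]
If $|\alpha|<1$, let $t=(1-\alpha^2)/8$, $\rho=3(1+\alpha)/8\in(0,1)$ and $h=g_{1,1}+t(p^2+q^2)$. Then
\[
 h-g_{1,\alpha}=t(p+3q)^2,\quad h-g_{\alpha,1}=t(3p+q)^2,\quad h-g_{\alpha,\alpha}\ge h-g_{1,1}=t(p^2+q^2).
\]
Define $E$ by $z=(p+3q,3p+q)$. Since $p^2+q^2\ge z_1^2/10$, the value $m(z)$ lies between $\frac{t}{10}\min\{z_1^2,z_2^2\}$ and $t\min\{z_1^2,z_2^2\}$.

If $\alpha=-1$, let $\rho=\frac12$, $h=\frac32(p^2+q^2)$ and $z=(p-q,p+q)$. Then $m(z)=\frac12\min\{z_1^2,z_2^2\}$.
\end{proof}

These penalties can be combined with an arbitrary quadratic form, which may be indefinite.

\begin{lemma}\label{lem:synthesis}
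Let $q$ be a rational quadratic form on $\bbR^n\times\bbR^n$ and $\calP$ a set of pairs of indices in $\{1,\dots,n\}$. One can compute $\kappa>0$ and a network \eqref{eq:shallow} with $W$ of full row rank and channel sizes $c_2=n$, $c_1=2n+2|\calP|$, $c_0=4c_1$ such that
\begin{equation}\label{eq:synthesis}
 s(x,x')=\kappa\Big(q(x,x')+\sum_{(i,j)\in\calP}m(x_i,x_j)\Big).
\end{equation}
\end{lemma}
\begin{proof}
For a sufficiently small rational $\kappa>0$, the form
\[
 R(x,x')=\tfrac12\big(\|x\|^2+\|x'\|^2\big)-\kappa\Big(q(x,x')+\sum_{(i,j)\in\calP}h(x_i,x_j)\Big)
\]
is positive definite. Completing squares gives $R=\sum_{\nu=1}^{2n}r_\nu f_\nu^2$ with rational $r_\nu>0$ and rational linear forms $f_\nu$. We define $K_0$ and $K_1$ by letting $K_0^\top x+K_1^\top x'$ be the stacked vector of all $f_\nu(x,x')$ and all $E(x_i,x_j)^\top$, $(i,j)\in\calP$. We choose a rational $c_1\times4c_1$ matrix $W$ with
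\[
 WW^\top=\blkdiag(r_1,\dots,r_{2n},\kappa G,\dots,\kappa G)\succ0 .
\]
It is obtained from an $LDL^\top$ factorization by writing each pivot as a sum of four rational squares. The maximum in \eqref{eq:s} splits over the diagonal blocks of $WW^\top$. Since $\alpha^2\le1$, it equals $R+\kappa\sum_{\calP}(h-m)(x_i,x_j)$, which gives \eqref{eq:synthesis}.
\end{proof}

\subsection{Reduction from matrix products}\label{sec:reduction}
We use the following theorem of \citet{cassaigne}: given $A_1,\dots,A_5\in\bbZ^{3\times3}$, it is undecidable whether some nonempty product of these matrices has a zero in its upper left corner.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose a positive integer $M$ such that the matrices $B_i=\blkdiag(A_i,1)/M$ have norm at most $\frac12$, and let $v=\frac12(1,0,0,1)^\top$. We split $x\in\bbR^{25}$ into seven blocks $x^0\in\bbR$ and $x^1,\dots,x^6\in\bbR^4$. Block $0$ starts a product, blocks $1$ to $5$ apply a matrix, and block $6$ tests the result. Define
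\begin{gather*}
 \In(x)=\sum_{i=1}^6x^i,\qquad \Out(x)=x^0v+\sum_{i=1}^5B_ix^i,\\
 q(x,x')=\|\In(x')-\Out(x)\|^2+(x^6_1)^2-\tfrac1{12}(x^6_4)^2 .
\end{gather*}
Let $\calP$ consist of the $24+15\cdot16=264$ pairs of coordinates from different blocks. Lemma~\ref{lem:synthesis} yields a network with the stated channel sizes. By Lemma~\ref{lem:dual}, it has $\gamma_\infty\le1$ if and only if
\[
 \calE(x)=\sum_{k\in\bbZ}\Big(q(x_k,x_{k+1})+\sum_{(i,j)\in\calP}m(x_{k,i},x_{k,j})\Big)\ge0
\]
for all finitely supported $x$. We show that this holds exactly if no product has a zero corner.

Suppose first that $A_{i_n}\cdots A_{i_1}$ has a zero corner. Set
\[
 x_0^0=1,\qquad x_k^{i_k}=B_{i_{k-1}}\cdots B_{i_1}v\quad(1\le k\le n),\qquad x^6_{n+1}=B_{i_n}\cdots B_{i_1}v,
\]
and let all other blocks be zero. All penalties $m$ vanish, $\In(x_{k+1})=\Out(x_k)$ for all $k$, and $x^6_{n+1,1}=0$. Hence $\calE(x)=-M^{-2n}/48<0$.

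Now suppose that no product has a zero corner, and let $x$ be finitely supported. Let $i_k$ be a block of $x_k$ that contains a coordinate of largest modulus, with $i_k=0$ if $x_k=0$. Let $\bar x_k$ retain only this block, and put
\[
 r_k=x_k-\bar x_k,\qquad e_k=\In(\bar x_k)-\Out(\bar x_{k-1}).
\]
Every discarded coordinate is paired in $\calP$ with the largest one, so the penalties at time $k$ add up to at least $17\|r_k\|^2$. The linear maps $\In$ and $\Out$ have squared norms at most $6$ and $2$. From $\|a+b\|^2\ge\frac12\|a\|^2-\|b\|^2$, we thus get
\[
 \|\In(x_k)-\Out(x_{k-1})\|^2\ge\tfrac12\|e_k\|^2-12\|r_k\|^2-4\|r_{k-1}\|^2 .
\]
Further, $(x^6_{k,4})^2\le\|r_k\|^2$ if $i_k\ne6$. Summing these estimates gives
\begin{equation}\label{eq:rounded}
 \calE(x)\ge\frac12\sum_k\|e_k\|^2+\sum_{k:\,i_k=6}\Big((x^6_{k,1})^2-\tfrac1{12}(x^6_{k,4})^2\Big).
\end{equation}

Fix $k$ with $i_k=6$, and let $j<k$ be the last time with $i_j\in\{0,6\}$. Then $\Out(\bar x_j)=tv$ for some $t\in\bbR$. For $j<\nu<k$, we have $\Out(\bar x_\nu)=B_{i_\nu}\In(\bar x_\nu)$. Therefore $x^6_k=z+\zeta$, where
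\[
 z=tB_{i_{k-1}}\cdots B_{i_{j+1}}v,\qquad
 \|\zeta\|^2\le\Big(\sum_{\nu=j+1}^k2^{\nu-k}\|e_\nu\|\Big)^2\le\frac43\sum_{\nu=j+1}^k\|e_\nu\|^2 .
\]
The entry $z_1$ equals $z_4$ times the corner of $A_{i_{k-1}}\cdots A_{i_{j+1}}$. This corner is a nonzero integer, also for the empty product. Hence $|z_4|\le|z_1|$, so that $|x^6_{k,4}|\le|x^6_{k,1}|+\sqrt2\|\zeta\|$ and
\[
 \tfrac1{12}(x^6_{k,4})^2\le\tfrac16(x^6_{k,1})^2+\tfrac49\sum_{\nu=j+1}^k\|e_\nu\|^2 .
\]
The ranges $j<\nu\le k$ are disjoint for different $k$. Inserting this bound into \eqref{eq:rounded} gives $\calE(x)\ge0$.
\end{proof}

\begin{remark}
By Lemma~\ref{lem:dual}, $\gamma_\infty$ of these networks depends on $\phi$ only through its extreme slopes. Relaxing $\phi$ to a slope restriction, which is the first step of the SDP methods, thus loses nothing here, and the relaxed problem is itself undecidable. The result also extends to incremental passivity, since the residual block $(u,v)\mapsto(u,v+2\CNN_\theta(u))$ is incrementally passive for all lengths if and only if $\gamma_\infty\le1$.
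\end{remark}

\section{Accuracy of Lipschitz bounds for ReLU networks}\label{sec:accuracy}
From now on, $\phi$ is ReLU. Our first result shows that the strict bound $\gamma_\infty<1$ is undecidable as well, even if the non-strict one has already been certified.

\begin{theorem}\label{thm:tight}
For networks with kernel sizes $(2,1)$ and $\gsdp=1$, it is undecidable whether $\gamma_\infty=\gsdp$.
\end{theorem}

Both undecidability results concern an exact threshold. The next theorem describes the cost of a tolerance. By the \emph{gap problem}, we mean the task of distinguishing $\gamma_\infty\ge1$ from $\gamma_\infty\le1-\varepsilon$, given $\theta$ and $\varepsilon\in(0,1)$. We write $|\theta|$ for the bit length of $\theta$.

\begin{theorem}\label{thm:complexity}
For every fixed architecture, $\gamma_\infty$ can be computed to relative error $\varepsilon$ in time $2^{O(\varepsilon^{-1/2})}|\theta|^{O(1)}$. Moreover, the following statements hold.
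\begin{enumerate}[label=(\roman*)]
\item With $\varepsilon$ given in binary, the gap problem is NEXP-complete.
\item Under the exponential time hypothesis, the gap problem cannot be solved in time $2^{O(\varepsilon^{-a})}|\theta|^{O(1)}$ for any $a<\frac12$.
\end{enumerate}
Both lower bounds hold for fixed kernels of sizes $(2,1)$ with $\gsdp=1$, where only the biases vary.
\end{theorem}

Finally, there is a single network whose Lipschitz constant is not the value of any SDP with algebraic data, because such values are algebraic \citep{tarski}.

\begin{theorem}\label{thm:transcendental}
There is a ReLU CNN with rational parameters and kernel sizes $(2,1,\dots,1)$ for which $\gamma_\infty$ is transcendental.
\end{theorem}

In Section~\ref{sec:undecidable}, the computation was carried by a signal that tests the Jacobian. Here, it is carried by the input at which the Jacobian is taken. We set up this simulation in Sections~\ref{sec:programs} and~\ref{sec:stacks} and prove Theorems~\ref{thm:tight} and~\ref{thm:complexity} in Section~\ref{sec:proofs}. Theorem~\ref{thm:transcendental} is proved in Appendix~3.

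\subsection{Networks that measure the length of a run}\label{sec:programs}
Jacobians only reflect open conditions on the input. We therefore allow errors in the simulation, which shrink geometrically.

\begin{definition}[Programs and runs]
A program consists of a rational $\tau\in(0,1)$ and instructions $(F_i,h_i)$, $i=1,\dots,m$, where $F_i$ is a rational linear map on $\bbR^d\times\bbR^d$ and $h_i$ a rational vector. An approximate run with $n$ steps consists of $x_0,\dots,x_n\in\bbR^d$ and $i_1,\dots,i_n$ with
\[
 F_{i_k}(x_{k-1},x_k)\le h_{i_k}+\tau^k\mathbf{1},\qquad k=1,\dots,n .
\]
The run is exact if all $x_k$ lie in $[0,1]^d$ and the inequalities hold without the term $\tau^k\mathbf{1}$.
\end{definition}

\begin{proposition}\label{prop:program}
From a program, one can compute a ReLU CNN with kernel sizes $(2,1)$ and $\gsdp=1$ that has the following properties.
\begin{enumerate}[label=(\roman*)]
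\item If there are arbitrarily long exact runs, then $\gamma_\infty=1$.
\item If there is no approximate run with $T$ steps, then $\gamma_\infty\le1-c/T^2$.
\end{enumerate}
The kernels and $c>0$ depend only on $\tau$, the $F_i$, and a given upper bound on the norms of the $h_i$. The biases are rational affine functions of the $h_i$.
\end{proposition}
\begin{proof}
An input sample is $u=(g,x,t)\in\bbR\times\bbR^d\times\bbR^m$. Choose a positive integer $M$ with $F_i\le h_i+M\mathbf{1}$ on $[0,1]^{2d}$ for all $i$. We call a pair $(u,u')$ \emph{admissible} if, for all $i$,
\begin{equation}\label{eq:admissible}
\begin{gathered}
 g<1,\qquad 0<g'<\tau g,\qquad t'_i\notin[0,1],\qquad t'_1+\dots+t'_m<m,\\
 F_i(x,x')<h_i+(g'+Mt'_i)\mathbf{1}.
\end{gathered}
\end{equation}
These conditions force some $t_i'$ to be negative. Hence $n$ consecutive admissible pairs give an approximate run with $n$ steps. Conversely, an exact run extends to admissible pairs. For this, take $g_k=\frac12(\tau/2)^k$, and take $t_{k,i}$ slightly below $0$ for $i=i_k$ and slightly above $1$ otherwise.

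Each scalar condition in \eqref{eq:admissible} reads $f_j(u,u')\notin I_j$, with a rational linear form $f_j$ and a closed interval or half-line $I_j$. No $f_j$ vanishes identically on the diagonal $u=u'$, so there is a rational $e$ with $f_j(e,e)\ne0$ for all $j$. Let $p(u,u')$ be the squared distance of $(u,u')$ from the line spanned by $(e,e)$. For a small rational $\eta>0$, positive definiteness gives finitely many rational linear forms $\tilde f_\nu$ with
\begin{equation}\label{eq:completion}
 \tfrac12\big(\|u\|^2+\|u'\|^2\big)-\eta^2p-\eta^2\sum_jf_j^2=\sum_\nu\tilde f_\nu^2 .
\end{equation}
The output channels of the network at time $k$ are
\[
 \eta\dist\big(f_j(u_{k-1},u_k),I_j\big)\qquad\text{and}\qquad|\tilde f_\nu(u_{k-1},u_k)| .
\]
Each has the form $\phi(v-b)+\phi(a-v)$ with $v=\eta f_j$ or $v=\tilde f_\nu$, where one term is omitted for a half-line.

\emph{Value of the SDP.} For all real $v,w_+,w_-$,
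\[
 (w_++w_-)^2+2w_+(v-w_+)+2w_-(-v-w_-)=v^2-(v-w_++w_-)^2\le v^2 .
\]
Summing over the channels and using \eqref{eq:completion} proves \eqref{eq:sdp} with $P=\frac12I$, $\Lambda=I$ and $\gamma=1$. Conversely, put $x=u=e$ in \eqref{eq:sdp}. In each channel, set $w$ equal to the linear part of the preactivation for one neuron, and to zero for the other. The left side becomes $\|e\|^2$ for all $P$ and $\Lambda$. Thus $\gsdp=1$.

\emph{Value of the Lipschitz constant.} The network is piecewise affine, so $\gamma_N$ is the largest norm of its Jacobian $J$ at inputs where no nonconstant preactivation vanishes. There, channel $j$ has slope $\pm1$ in $v$ if its condition holds, and slope $0$ otherwise. By \eqref{eq:completion}, with $\delta_{-1}=0$,
\begin{gather*}
 \|(J\delta)_k\|^2=\tfrac12\big(\|\delta_{k-1}\|^2+\|\delta_k\|^2\big)-\eta^2d_k,\\
 d_k=p(\delta_{k-1},\delta_k)+\sum_{j\text{ violated at }k}f_j(\delta_{k-1},\delta_k)^2 .
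\end{gather*}
In case (i), take an input $u_0,\dots,u_n$ with admissible consecutive pairs, which is an open condition, and $\delta_k=e$. Then $d_1=\dots=d_n=0$ and $\gamma_\infty^2\ge n/(n+1)$. As $n$ is arbitrary, $\gamma_\infty=1$.

In case (ii), we use two estimates. First, $\|\delta_k-\delta_{k-1}\|^2\le2d_k$ for all $k$. Second, each form $p+f_j^2$ is positive definite, so $\|\delta_k\|^2\le Cd_k$ whenever $(u_{k-1},u_k)$ is not admissible. For every $k$, there is a $k'\in(k-T,k]$ that equals $-1$ or is such a time. With $d_i=0$ for $i<0$, it follows that
\[
 \|\delta_k\|^2\le2\|\delta_{k'}\|^2+2T\sum_{k'<i\le k}\|\delta_i-\delta_{i-1}\|^2\le C'T\sum_{k-T<i\le k}d_i .
\]
Summing over $k$ gives $\|\delta\|^2\le C'T^2\sum_kd_k$. Hence $\gamma_\infty^2\le1-\eta^2/(C'T^2)$.
\end{proof}

The factor $T^{-2}$ is the spectral gap of a path, which plays the same role in the clock construction of \citet{kitaev}.

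\subsection{Programs for stack machines}\label{sec:stacks}
A \emph{stack machine} has $d$ stacks, each holding an infinite binary word, and finitely many instructions. An instruction specifies two finite words $(a,b)$ for every stack. It can be executed if each stack begins with its word $a$, and it replaces this prefix by $b$. Multitape Turing machines, deterministic or not, are simulated step by step in this model. One stack holds the state, two stacks hold each tape, and symbols are coded by blocks of equal length. A blank tape is represented by end markers, beneath which the machine never reads.

We use the standard Cantor set encoding of stacks \citep{moore,siegelmann}. Let $[w]=\sum_j2w_j3^{-j}$ and, for finite $w$, let $\psi_w(t)=[w]+3^{-|w|}t$. The pair $(a,b)$ becomes the \emph{guard} and the \emph{update}
\[
 [a]\le x\le[a]+3^{-|a|},\qquad x'=\psi_b(\psi_a^{-1}(x)),
\]
where the update is written as two inequalities. If all words in the instructions have length at most $\ell\ge1$, we set $\tau=3^{-\ell}/8$. Every computation then gives an exact run of the resulting program. The next lemma provides the converse.

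\begin{lemma}\label{lem:stack}
Let $0\le k_0<n$. Suppose that, for $k_0<k\le n$, the pair $(x_{k-1},x_k)$ satisfies the guards and updates of instruction $i_k$ up to $\tau^k$, except possibly for the updates at $k=n$. Then $i_{k_0+1},\dots,i_n$ can be executed in this order from some configuration. If each coordinate of $x_{k_0}$ is within $\tau^{k_0}$ of the code $[\omega]$ of a word of length at most $k_0$, then the stacks of this configuration can be chosen to begin with these words.
\end{lemma}
The proof is given in Appendix~1.

\subsection{Tightness of the SDP and cost of approximation}\label{sec:proofs}
\citet{hooper} proved that it is undecidable whether a given Turing machine has a configuration, with arbitrary state and arbitrary infinite tape, from which it never halts. By compactness, such a configuration exists if and only if the machine has arbitrarily long computations. \citet{blondel01} used this theorem for the stability of feedback systems.

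\begin{proof}[Proof of Theorem~\ref{thm:tight}]
We apply Proposition~\ref{prop:program} to the program of a given Turing machine. If the machine has arbitrarily long computations, then $\gamma_\infty=1$. Otherwise, Lemma~\ref{lem:stack} bounds the length of approximate runs, and $\gamma_\infty<1$. In both cases $\gsdp=1$.
\end{proof}

For the upper bounds in Theorem~\ref{thm:complexity}, we use a known localization estimate for band operators, see, e.g., \citet{chandler}. Appendix~2 contains a proof in the form needed here.

\begin{lemma}\label{lem:window}
Let $r=\sum_i(\ell_i-1)$. For every ReLU CNN and $n\ge1$,
\[
 \big(1-\pi^2r^3/n^2\big)\gamma_\infty^2\le\gamma_{n+2r}^2\le\gamma_\infty^2 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}]
By Lemma~\ref{lem:window}, it suffices to consider one length $N=O((r+1)^{3/2}\varepsilon^{-1/2})$. An activation pattern at this length defines a rational polyhedron of inputs and a rational Jacobian. In polynomial time, one can test whether the polyhedron has interior points and compare the norm of the Jacobian with a rational number. For a fixed architecture, there are $2^{O(N)}$ patterns, and enumerating them proves the first claim. Guessing a pattern whose Jacobian has norm greater than $1-\varepsilon$ shows that the gap problem is in NEXP for arbitrary architectures.

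For the lower bounds, we fix a nondeterministic Turing machine and its stack machine. Let the finite words $\omega$, one per stack and with end markers, describe the initial configuration for a given input. Let $T$ bound their lengths and the running time. We modify the program in two ways.
\begin{enumerate}[label=(\alph*)]
\item We add a \emph{reset} instruction. Its guard requires the accepting state, and its update sets each stack coordinate to the corresponding $[\omega]$.
\item We add a clock coordinate $z$. All instructions require $0\le z'\le1$, and all except the reset require $z'\ge z+1/T$.
\end{enumerate}
The input and $T$ enter only through the vectors $h_i$, which remain bounded. Proposition~\ref{prop:program} therefore gives fixed kernels, a fixed $c$, and biases that are computable in time polynomial in the input length and $\log T$.

If the input is accepted, then repeating an accepting computation and the reset gives arbitrarily long exact runs. Conversely, consider an approximate run with $11T$ steps. For $k\ge T$, we have $\tau^k\le1/(2T)$. After step $T$, the clock thus stays in $[-\frac12,\frac32]$ and grows by at least $1/(2T)$ in each step that is not a reset. Any $4T+1$ consecutive steps after step $T$ contain a reset, so there are at least two resets. Lemma~\ref{lem:stack}, applied to the steps after one of them up to and including the next, yields an accepting computation. We conclude that
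\[
 \gamma_\infty=1\ \text{ for accepted inputs},\qquad \gamma_\infty\le1-\frac{c}{121\,T^2}\ \text{ for all other inputs}.
\]

For (i), take a NEXP-complete language with nondeterministic running time $O(2^n)$, which exists by padding. For (ii), recall that the exponential time hypothesis excludes time $2^{o(n)}$ for 3-SAT with $n$ variables and $O(n)$ clauses \citep{ipz}. Satisfiable formulas of this kind are accepted by a nondeterministic multitape machine in time $T=n(\log n)^{O(1)}$ \citep{schnorr}. An algorithm as in (ii) would decide them in time $2^{O(T^{2a})}n^{O(1)}=2^{o(n)}$.
\end{proof}

\section{Conclusion and future work}\label{sec:conclusion}
We showed that Lipschitz bounds that hold for all input lengths cannot be decided for 1D CNNs with one hidden layer. The bounded real lemma therefore has no exact and effective counterpart for such networks. This obstruction lies at the threshold and does not prevent useful estimates. For ReLU networks of fixed architecture, any relative error $\varepsilon$ can be reached, and under the exponential time hypothesis, the logarithm of the worst-case cost scales as $\varepsilon^{-1/2}$ up to lower-order factors. We leave open the smallest channel sizes for which Theorem~\ref{thm:main} holds, and whether one hidden layer suffices for a transcendental Lipschitz constant.

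\section*{Appendix}

\subsection*{Appendix 1: Proof of Lemma~\ref{lem:stack}}
\begin{proof}
The stacks can be treated separately, so we consider one of them. Let $U=(-\frac12,\frac32)$. The intervals $\psi_0(U)$ and $\psi_1(U)$ are disjoint subsets of $U$. Hence $\psi_w(U)$ and $\psi_a(U)$ meet only if one of the words $w,a$ is a prefix of the other.

We construct finite words $v_k,w_k$ such that the instructions up to step $k$ turn $v_k\xi$ into $w_k\xi$ for every infinite word $\xi$. We also maintain $|w_k|\le\ell k$ and, if $w_k$ is not empty,
\begin{equation}\label{eq:invariant}
 x_k\in\psi_{w_k}([-\rho_k,1+\rho_k]),\qquad \rho_k=\tfrac18+\sum_{j=1}^k8^{-j}<\tfrac12 .
\end{equation}
At $k=k_0$, both words are empty, or both equal $\omega$ if it is given. In the latter case, \eqref{eq:invariant} follows from $3^{|\omega|}\tau^{k_0}\le8^{-k_0}$.

Let step $k$ use the words $(a,b)$. Its guard gives $x_{k-1}\in\psi_a([-\frac18,\frac98])$, so one of $a$ and $w_{k-1}$ is a prefix of the other. If $w_{k-1}=aw'$ with $w'$ nonempty, we set $v_k=v_{k-1}$ and $w_k=bw'$. If $a=w_{k-1}a'$, we set $v_k=v_{k-1}a'$ and $w_k=b$. In both cases, the instruction can be executed, and the exact update of $x_{k-1}$ lies in $\psi_{w_k}([-\rho_{k-1},1+\rho_{k-1}])$. The update error is at most $\tau^k\le8^{-k}3^{-|w_k|}$, which gives \eqref{eq:invariant}. This last estimate is not needed for $k=n$. Any stack that begins with $v_n$ has the required properties.
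\end{proof}

\subsection*{Appendix 2: Proof of Lemma~\ref{lem:window}}
\begin{proof}
Let $J$ be a Jacobian at any length, and let $H=J^\top J$. Its blocks satisfy $H_{ij}=0$ for $|i-j|>r$. A perturbation of $n$ consecutive input samples affects only outputs that depend on a window of $n+2r$ input samples. By time invariance, or directly if the window meets the padding, $\|J\delta\|\le\gamma_{n+2r}\|\delta\|$ for such perturbations.

Let $\chi_k=\sqrt{2/(n+1)}\sin(\pi k/(n+1))$ for $1\le k\le n$, and $\chi_k=0$ otherwise. Then $\sum_k\chi_k^2=1$ and $\sum_k(\chi_{k+1}-\chi_k)^2\le\pi^2/n^2$. The numbers $a_m=\sum_k\chi_k\chi_{k+m}$ thus satisfy
\[
 0\le1-a_m=\tfrac12\sum_k(\chi_{k+m}-\chi_k)^2\le\frac{\pi^2m^2}{2n^2}.
\]
For an arbitrary $\delta$, we apply the local bound to the signals $(\chi_{k-t}\delta_k)_k$ and sum the squares over $t\in\bbZ$. This gives $\sum_{i,j}a_{i-j}\delta_i^\top H_{ij}\delta_j\le\gamma_{n+2r}^2\|\delta\|^2$. Since $\|H_{ij}\|\le\gamma_\infty^2$, the left side differs from $\|J\delta\|^2$ by at most
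\[
 \gamma_\infty^2\|\delta\|^2\sum_{|m|\le r}(1-a_m)\le\frac{\pi^2r^3}{n^2}\gamma_\infty^2\|\delta\|^2 .
\]
Taking the supremum over $J$ and unit signals $\delta$ proves the claim.
\end{proof}

\subsection*{Appendix 3: Proof of Theorem~\ref{thm:transcendental}}
\begin{proof}
Take a deterministic stack machine whose start state is never reentered. Its first instruction places end markers. It then runs forever and leaves a marked state exactly at steps $1<n_1<n_2<\cdots$, where $n_{j+1}/n_j\to\infty$. For example, it may count to $2^{2^j}$ in its $j$-th phase. We assign the weight $\beta_i=5$ to the first instruction, $\beta_i=2$ to instructions that leave the marked state, and $\beta_i=1$ to all others.

\emph{The network.} Let $(F_i,h_i)$ be the program of this machine. For input samples $u=(g,x,\zeta)$ with scalar $g$ and $\zeta$, let $G_i(u,u')$ be the positive part of the minimum of $1-g$, $g'$, $\tau g-g'$ and all entries of $h_i+g'\mathbf{1}-F_i(x,x')$. By determinism and the disjointness noted in Appendix~1, at most one $G_i$ is positive. With $G_i$ evaluated at $(u_{k-1},u_k)$ and a small rational $\eta>0$, define
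\[
 y_k=\sum_i\beta_i\max\big\{-\eta G_i,\ \min\{\zeta_{k-1}+\zeta_k,\ \eta G_i\}\big\}.
\]
This function is built from rational affine maps, maxima and minima. It is therefore a ReLU CNN with kernel sizes $(2,1,\dots,1)$.

At a generic input, each row of the Jacobian is of one of two kinds. Rows of the first kind are the gradient of $\beta_i(\zeta_{k-1}+\zeta_k)$, and they occur only if $G_i>0$. The other rows involve only the coordinates $(g,x)$ of two consecutive samples, and for small $\eta$, they form a block of norm at most one. Maximal stretches of rows of the first kind act on disjoint columns, and by Lemma~\ref{lem:stack}, each follows a computation of the machine.

A stretch without the first instruction has weights at most $2$ and norm at most $4$. A stretch with the first instruction begins with it, and so it is a submatrix of
\[
 (J\delta)_k=\mu_k(\delta_{k-1}+\delta_k),\quad k\ge1,\qquad \mu_1=5,\quad\mu_{n_j}=2,\quad\mu_k=1\text{ otherwise}.
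\]
Exact runs with $\zeta=0$ realize arbitrarily long initial parts of $J$. Hence $\gamma_\infty^2=\lambda:=\|JJ^\top\|\ge50$.

\emph{Transcendence.} The Jacobi matrix $JJ^\top$ is a finite-rank perturbation of one with norm at most $16$. Thus $\lambda$ is an eigenvalue. Since the off-diagonal entries $\mu_k\mu_{k+1}$ are positive, it has a positive square-summable eigenvector $\xi$. We normalize $\xi_1=1$ and put $\xi_0=0$ and $\mu_0=1$, so that
\begin{equation}\label{eq:jacobi}
 \lambda\xi_k=\mu_{k-1}\mu_k\xi_{k-1}+2\mu_k^2\xi_k+\mu_k\mu_{k+1}\xi_{k+1},\qquad k\ge1 .
\end{equation}
Write $\lambda=2+z+1/z$ with $0<z<1$, and let $a_k=\xi_{k+1}-z\xi_k$. By \eqref{eq:jacobi}, $a_{k-1}\ge za_k$. Equality holds if $\mu_{k-1}=\mu_k=\mu_{k+1}=1$, and the inequality is strict at $k=n_j$. As the sequence $(a_k)$ is bounded, iteration gives $a_k\ge0$ for all $k$. The strict inequalities then give $a_k>0$. For large $j$, we obtain
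\begin{equation}\label{eq:small}
 0<a_{n_j+1}=z^{n_{j+1}-n_j-3}a_{n_{j+1}-2}\le Cz^{n_{j+1}-n_j}.
\end{equation}

We finish with Liouville's argument. Suppose that $\lambda$, and hence $z$, is algebraic. The recurrence \eqref{eq:jacobi} has only finitely many different coefficients. So there is a positive integer $Q$ such that, for all $k\ge1$, the number $Q^ka_k$ is an algebraic integer in $\mathbb{Q}(z)$ whose conjugates have modulus at most $Q^{2k}$. The product of these conjugates is a nonzero integer, which gives $a_k\ge C_1^{-k}$ for a constant $C_1$. This contradicts \eqref{eq:small}, because $n_{j+1}/n_j\to\infty$. Thus $\lambda$ and $\gamma_\infty$ are transcendental.
\end{proof}

\end{document}
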